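# A Levenberg–Marquardt method of optimal complexity for nonconvex optimization, with one linear system per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** The Levenberg–Marquardt direction for a first-order optimality system always exists, but it can vanish away from solutions. We show that the positive definite system defining it also yields a second direction, which repairs this defect. Suppose that the objective is bounded below, and that the second derivatives of the data and the constraint Jacobian are Lipschitz continuous. We obtain a method that solves one linear system per iteration and uses no eigenvalues, inertia, negative curvature or Lipschitz constants. Without constraints, it finds an $\varepsilon$-stationary point in $O(\varepsilon^{-3/2})$ iterations. With equality constraints and a nearly feasible starting point, it reduces the residual of the Lagrange system to $O(\varepsilon)$ in $O(\varepsilon^{-2})$ iterations, without any constraint qualification. Both orders are optimal among deterministic methods in unrestricted dimension. We also give three variants. The first attains $O(\varepsilon^{-3/2})$ for uniformly regular constraints and bounded derivatives of the objective, with three systems per iteration. The second is randomized and finds approximate second-order points by linear solves alone. The third converges quadratically near noncritical multipliers.

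**Keywords** Newton-type methods · Levenberg–Marquardt method · degenerate constraints · inertia-free methods · global complexity · penalty function

**Mathematics Subject Classification** 65K05 · 90C30 · 90C60

## 1 Introduction

We begin with the minimization of a nonconvex function $f:\mathbb R^n\to\mathbb R$ that is bounded below and has a Lipschitz continuous Hessian. Cubic regularization finds a point with $\|f'(x)\|\le\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations [5, 22], and this order is optimal [4]. Each iteration, however, minimizes a nonconvex model, which usually takes several linear systems or an eigenvalue computation. For convex $f$, one regularized Newton system per iteration is enough to match the rate of the cubic method [9, 21].

For nonconvex $f$, the known methods of optimal or nearly optimal complexity ask more of the linear algebra. The method in [13] solves a single system at most iterations, uses the smallest eigenvalue at the others, and needs $O(|\log\varepsilon|\,\varepsilon^{-3/2})$ iterations. The method in [3] computes one factorization per iteration and works with the factors themselves. The methods in [14, 20, 24] detect negative curvature by iterative procedures, and [23] uses the absolute value of the Hessian. To our knowledge, it has been open whether the optimal bound can be attained with one call per iteration to a black-box linear solver.

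The question matters more for the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\tag{1}$$

where $h:\mathbb R^n\to\mathbb R^l$. Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$ and $z=(x,\lambda)$. The Lagrange system is

$$\Phi(z):=\Big(\frac{\partial L}{\partial x}(x,\lambda),\,h(x)\Big)=0.\tag{2}$$

Its Jacobian is symmetric, typically indefinite, and singular wherever $\operatorname{rank}h'(x)<l$. Many solvers do not report inertia, which has motivated inertia-free methods [6].

Izmailov, Solodov and Uskov [19] advocate the Levenberg–Marquardt (LM) direction

$$d=-\big((\Phi'(z))^2+\sigma I\big)^{-1}\Phi'(z)\Phi(z),\qquad\sigma>0.\tag{3}$$

It always exists and performs well on degenerate problems. They globalize it by linesearch for a smooth penalty function, so that the objective has a say in the outcome; see [16] for the unconstrained case. Their convergence theorem allows limits at which $\Phi'(z)\Phi(z)=0$ but $\Phi(z)\ne0$. No choice of merit function can move the method away from such a point, because $d=0$ there for every $\sigma$.

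Our remedy needs no further system. Write $\sigma=\mu^2$ and solve $((\Phi'(z))^2+\mu^2I)w=\Phi(z)$. Then $d=-\Phi'(z)w$. We call $v=-\mu w$ the *companion direction*. The two directions are the real and imaginary parts of one Newton step with a complex shift:

$$(\Phi'(z)-\mathrm i\mu I)(d+\mathrm iv)=-\Phi(z).$$

Representing regularized least squares by a complex shift is classical. What we add is a use for $v$. After suitable scaling, either $d$ leads to an approximate solution, or a step along $v$ decreases a penalty function by the amount that optimal complexity requires. Alternatives of this kind also underlie [22, 24]. Here both sides come from one positive definite system.

Throughout, we make the following assumption.

**(A)** The function $f$ is bounded below, $f$ and $h$ are twice differentiable, and for all $x,y,\lambda$,

$$\|f''(x)-f''(y)\|\le M_f\|x-y\|,\qquad\|h'(x)-h'(y)\|\le B\|x-y\|,$$
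$$\Big\|\sum_i\lambda_i\big(h_i''(x)-h_i''(y)\big)\Big\|\le M_h\|\lambda\|\,\|x-y\|.$$

Norms are Euclidean or spectral, and $l=0$ is allowed.

Sections 2 and 3 develop the method. In Section 4 we prove the optimal bound $O(\varepsilon^{-3/2})$ for $l=0$. For arbitrary constraints and a nearly feasible start, we prove the bound $O(\varepsilon^{-2})$ for the unscaled residual of (2), together with a matching lower bound. Evaluation bounds of the latter order were obtained in [2] by a two-phase method that minimizes regularized Taylor models. We also recover the order $\varepsilon^{-3/2}$ for uniformly regular constraints. Earlier second-order complexity results for regular constraints, such as [7, 11], use cubic subproblems or eigenvectors. Section 5 shows how linear solves can reject saddle points and maximizers. Section 6 adds fast local convergence.

We count evaluations and exactly solved linear systems, not arithmetic operations, and we report no numerical experiments.

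## 2 Two directions from one linear system

Fix $\delta>0$ and define

$$F(z)=L(x,\lambda)-\frac\delta2\|\lambda\|^2,\qquad\varphi(x)=f(x)+\frac1{2\delta}\|h(x)\|^2.$$

Expanding the square gives the familiar identity

$$\varphi(x)=F(x,\lambda)+\frac1{2\delta}\|h(x)-\delta\lambda\|^2\quad\text{for all }x,\lambda.\tag{4}$$

Write $W(z)=\frac{\partial^2L}{\partial x^2}(z)$. The gradient and Hessian of $F$ are

$$\Phi_\delta(z)=\Big(\frac{\partial L}{\partial x}(z),\,h(x)-\delta\lambda\Big),\qquad K(z)=\begin{pmatrix}W(z)&h'(x)^\top\\h'(x)&-\delta I\end{pmatrix}.$$

Thus $K$ is the matrix of stabilized sequential quadratic programming [17, Chapter 7].

Take a point $x$, and set $\lambda=h(x)/\delta$ and $z=(x,\lambda)$. Given $\mu>0$, put

$$D=D_\mu=\operatorname{diag}\Big(\mu I_n,\ \frac\delta2I_l\Big),\qquad b=D^{-1/2}\Phi_\delta(z),\qquad S=D^{-1/2}K(z)D^{-1/2}.\tag{5}$$

By the choice of $\lambda$, the dual component of $b$ is zero and $F(z)=\varphi(x)$. Our linear system is

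$$(S^2+I)w=b.\tag{6}$$

Its solution defines

$$d=-D^{-1/2}Sw,\qquad v=(v_x,v_\lambda)=-D^{-1/2}w,\qquad\theta=\langle b,w\rangle^{1/2}.\tag{7}$$

The vector $d$ minimizes $\|D^{-1/2}(\Phi_\delta(z)+K(z)d)\|^2+\|D^{1/2}d\|^2$, so it is the scaled LM step for the equation $\Phi_\delta=0$. When $l=0$, $d$ and $v$ are exactly the directions of Section 1. Since $S$ is symmetric,

$$\theta^2=\|w\|^2+\|Sw\|^2.\tag{8}$$

For $e\in\mathbb R^{n+l}$, write $z_e=(x_e,\lambda_e)=z+D^{-1/2}e$.

**Lemma 1** *Let $\rho>0$ and $M\ge M_f+M_h\|\lambda\|$, and set*

$$\beta=\frac{M\rho}{\mu^{3/2}}+\frac{3B\rho}{\mu\sqrt\delta}.\tag{9}$$

*If $\|e\|\le\rho$, then*

$$\|D^{-1/2}K(z_e)D^{-1/2}-S\|\le\beta,\tag{10}$$
$$\|D^{-1/2}\Phi_\delta(z_e)-b-Se\|\le\beta\rho.\tag{11}$$

*If also $\beta\le1$ and $\|Se\|\le2\rho$, then*

$$\varphi(x_e)\le\varphi(x)+\langle b,e\rangle+\tfrac12\langle Se,e\rangle+\tfrac14\|Se\|^2+2\beta\rho^2.\tag{12}$$

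*Proof* Let $(\xi,\eta)=D^{-1/2}e$, so that $\|\xi\|\le\rho/\sqrt\mu$ and $\|\eta\|\le\rho\sqrt{2/\delta}$. The Lipschitz continuity of $h'$ implies $\|\sum_i\eta_ih_i''(y)\|\le B\|\eta\|$ for all $y$. Hence

$$\|W(z_e)-W(z)\|\le M\|\xi\|+B\|\eta\|,\qquad\|h'(x_e)-h'(x)\|\le B\|\xi\|.$$

In (10), the first difference is divided by $\mu$ and the second by $\sqrt{\mu\delta/2}$. Adding the two bounds and using $2\sqrt2<3$ gives (10).

The function $G(e)=F(z_e)$ satisfies $G(0)=\varphi(x)$, $G'(0)=b$ and $G''(0)=S$. By (10), $\|G''-S\|\le\beta$ on the ball of radius $\rho$. This gives (11), and also

$$G(e)\le\varphi(x)+\langle b,e\rangle+\tfrac12\langle Se,e\rangle+\tfrac12\beta\rho^2.$$

The dual component of $G'(e)$ is $\sqrt{2/\delta}\,(h(x_e)-\delta\lambda_e)$. That of $b$ is zero, so by (11) its norm is at most $\|Se\|+\beta\rho$. Now (4) yields

$$\varphi(x_e)\le G(e)+\tfrac14(\|Se\|+\beta\rho)^2\le G(e)+\tfrac14\|Se\|^2+\tfrac54\beta\rho^2,$$

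and (12) follows. □

No bound on $\|S\|$ is involved. This is why a very small $\delta$ can be afforded. The next result is the alternative on which the method rests.

**Proposition 1** *In the setting of Lemma 1, let $\beta\le1/32$.*

*(i) If $\theta\le\rho$, then $\|D^{-1/2}\Phi_\delta(z+d)\|\le2\rho$.*

*(ii) If $\theta>\rho$, then $\varphi\big(x+(\rho/\theta)v_x\big)\le\varphi(x)-\rho^2/4$.*

*Proof* For (i), take $e=-Sw$. Then $\|e\|\le\rho$ and $\|w\|\le\rho$ by (8), and $b+Se=w$ by (6). The claim follows from (11).

For (ii), take $e=-(\rho/\theta)w$. Then $\|e\|^2+\|Se\|^2=\rho^2$ and $\langle b,e\rangle=-\rho\theta\le-\rho^2$. Whatever the signs of the eigenvalues of $S$,

$$\tfrac12\langle Se,e\rangle+\tfrac14\|Se\|^2\le\tfrac14\big(\|e\|^2+\|Se\|^2\big)+\tfrac14\|Se\|^2\le\tfrac12\rho^2.$$

By (12), $\varphi(x_e)\le\varphi(x)-\rho^2/2+\rho^2/16$. □

We record one more estimate, valid for any $\beta$. Suppose that $\|e\|\le\rho$ and that the dual component of $D^{-1/2}\Phi_\delta(z_e)$ has norm at most $2\rho$. Then, directly from the definition of $D$,

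$$\delta\|\lambda_e-\lambda\|\le\rho\sqrt{2\delta},\qquad\|h(x_e)-\delta\lambda_e\|\le\rho\sqrt{2\delta},\qquad\|h(x_e)-h(x)\|\le2\rho\sqrt{2\delta}.\tag{13}$$

## 3 A Levenberg–Marquardt algorithm with a companion step

**Algorithm 1** Choose $\varepsilon>0$, $\delta>0$, $\mu_0>0$ and $x^0\in\mathbb R^n$. Set $k=0$.

1. Set $z^k=(x^k,h(x^k)/\delta)$ and $\rho_k=\varepsilon/(2\sqrt{\mu_k})$. Solve (6) with $z=z^k$ and $\mu=\mu_k$, and obtain $d^k$, $v^k$, $\theta_k$ from (7). If $\theta_k>\rho_k$, go to step 3.
2. Set $\hat z=(\hat x,\hat\lambda)=z^k+d^k$. If $\|D_{\mu_k}^{-1/2}\Phi_\delta(\hat z)\|\le2\rho_k$, stop and return $\hat z$. Otherwise go to step 4.
3. Set $y=x^k+(\rho_k/\theta_k)v_x^k$. If $\varphi(y)\le\varphi(x^k)-\rho_k^2/4$, set $x^{k+1}=y$ and $\mu_{k+1}=\mu_k$, increase $k$ by 1, and go to step 1. Otherwise go to step 4.
4. Set $x^{k+1}=x^k$ and $\mu_{k+1}=2\mu_k$, increase $k$ by 1, and go to step 1.

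Each iteration solves one system and evaluates the data at one new point. The matrix of the system has all eigenvalues at least 1. To avoid squaring $K$, one can instead solve the equivalent system

$$(K(z^k)-\mathrm iD_{\mu_k})(d+\mathrm iv)=-\Phi_\delta(z^k),$$

which is always nonsingular and has the sparsity of $K$ plus a diagonal.

In step 3, an accepted point $y$ may be replaced by any point with a smaller value of $\varphi$. For example, one may try the primal part of $z^k+d^k$, or search the plane spanned by the two primal directions. Theorem 1 below is unaffected.

## 4 Global complexity properties

Define

$$\Delta=\varphi(x^0)-\inf f,\qquad M=M_f+M_h\sqrt{2\Delta/\delta},$$
$$\bar\mu=\max\Big\{6\sqrt{M\varepsilon},\ 21\big(B^2\varepsilon^2/\delta\big)^{1/3}\Big\},\qquad\hat\mu=\max\{\mu_0,2\bar\mu\}.\tag{14}$$

**Theorem 1** *Under (A), Algorithm 1 stops after solving at most*

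$$\frac{16\Delta\hat\mu}{\varepsilon^2}+\log_2\frac{\hat\mu}{\mu_0}+1\tag{15}$$

*linear systems. Its output satisfies*

$$\Big\|\frac{\partial L}{\partial x}(\hat x,\hat\lambda)\Big\|\le\varepsilon,\qquad\|h(\hat x)\|\le\sqrt{2\delta}\,\Big(\sqrt\Delta+\frac{\varepsilon}{\sqrt{\mu_0}}\Big).\tag{16}$$

*Proof* The values $\varphi(x^k)$ do not increase, so $\|h(x^k)\|\le\sqrt{2\delta\Delta}$. The dual part of $z^k$ therefore has norm at most $\sqrt{2\Delta/\delta}$, and Lemma 1 applies with the above $M$. With $\mu=\mu_k$ and $\rho=\rho_k$, formula (9) becomes

$$\beta=\frac{M\varepsilon}{2\mu_k^2}+\frac{3B\varepsilon}{2\mu_k^{3/2}\sqrt\delta}.\tag{17}$$

If $\mu_k\ge\bar\mu$, each term is at most $1/64$, since $6^2>32$ and $21^{3/2}>96$. By Proposition 1, step 4 is then not reached. Hence $\mu_k\le\hat\mu$ for all $k$, and step 4 is executed at most $\log_2(\hat\mu/\mu_0)$ times.

Every other iteration, except the last, decreases $\varphi$ by at least $\rho_k^2/4\ge\varepsilon^2/(16\hat\mu)$. As $\varphi\ge\inf f$, this proves (15).

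The first inequality in (16) is part of the stopping test, because $2\rho_k\sqrt{\mu_k}=\varepsilon$. The second follows from (13) and the bound on $\|h(x^k)\|$. □

Taking $l=0$ answers the question raised in Section 1.

**Corollary 1** *Let $l=0$, let (A) hold, and put $m=\max\{1,12\sqrt{M_f}\}$. With $\mu_0=\sqrt\varepsilon$, Algorithm 1 finds $\hat x$ with $\|f'(\hat x)\|\le\varepsilon$ after solving at most*

$$16\,m\,(f(x^0)-\inf f)\,\varepsilon^{-3/2}+\log_2m+1$$

*linear systems.*

*Remark 1* Suppose that $l=0$ and that $f''$ is only Hölder continuous, with exponent $\nu\in(0,1]$ and constant $M_\nu$. Then (10) holds with $\beta=M_\nu(\rho/\sqrt\mu)^\nu/\mu$, and the proof of Theorem 1 applies with $\bar\mu=(32M_\nu\varepsilon^\nu)^{1/(1+\nu)}$. The same algorithm thus needs $O(\varepsilon^{-(2+\nu)/(1+\nu)})$ systems without knowing $\nu$. This is the order obtained in [12] by minimizing regularized models.

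For constrained problems, we allow a separate feasibility tolerance $\tau$.

**Corollary 2** *Let (A) hold, $0<\varepsilon\le\tau\le1$ and $\|h(x^0)\|\le\tau$. With $\delta=\tau^2$ and $\mu_0=\sqrt\varepsilon$, Algorithm 1 solves $O(\tau^{-1/2}\varepsilon^{-3/2})$ linear systems and returns a point with*

$$\Big\|\frac{\partial L}{\partial x}(\hat x,\hat\lambda)\Big\|\le\varepsilon,\qquad\|h(\hat x)\|=O(\tau).$$

*If $h$ is affine, it solves $O(\varepsilon^{-3/2})$ systems. The constants depend only on $M_f$, $M_h$, $B$ and an upper bound on $f(x^0)-\inf f$.*

*Proof* Here $\Delta\le f(x^0)-\inf f+1/2$ and $M=O(1/\tau)$. Since $\varepsilon\le\tau$, (14) gives $\hat\mu=O(\sqrt{\varepsilon/\tau})$. If $h$ is affine, we can take $B=M_h=0$, and then $\hat\mu=O(\sqrt\varepsilon)$. Apply Theorem 1. □

In particular, $\tau=\varepsilon$ gives $\|\Phi(\hat z)\|=O(\varepsilon)$ after $O(\varepsilon^{-2})$ systems. No constraint qualification is used, and (2) need not have an exact solution.

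To show optimality, we use the following result [4, Theorem 1 and Lemma 3]. There are absolute constants $c,C>0$ with the following property. Given $H,\varepsilon>0$ and a deterministic algorithm that receives all derivatives at each query, there is a smooth function $\psi$, in a sufficiently high dimension, such that:

- $\psi(0)-\inf\psi\le1$, $\psi''$ is $H$-Lipschitz, and $\|\psi''\|\le C\sqrt{H\varepsilon}$;
- the algorithm needs at least $c\sqrt H\,\varepsilon^{-3/2}-1$ queries to reach $\|\psi'\|\le\varepsilon$.

This shows that the order in Corollary 1 is optimal. A rescaling does the same for Corollary 2.

**Proposition 2** *Let $0<\varepsilon\le\tau\le1/2$. For every deterministic algorithm, there is a problem (1) with a feasible starting point on which it needs $c'\tau^{-1/2}\varepsilon^{-3/2}-O(1)$ evaluations to reach $\|\partial L/\partial x\|\le\varepsilon$ and $\|h\|\le\tau$. Here $c'>0$ is absolute, and the problem satisfies (A) with $M_f$, $M_h$, $B$ and the initial gap in $f$ bounded by an absolute constant.*

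*Proof* Fix a smooth function $\chi\ge-3$ with bounded third derivative and with $\chi(t)=t$ for $t\ge-2$. Let $\psi$ be as above, for $H=1/\tau$ and tolerance $2\varepsilon$. At the cost of one query, normalize $\psi(0)=0$. Consider

$$\text{minimize }\chi(t)\quad\text{subject to }\tau(\psi(x)-t)=0,$$

started at $(x,t)=(0,0)$. The constants are bounded as claimed, and an evaluation of the data is simulated by one query of $\psi$.

If the constraint violation is at most $\tau$, then $t\ge\psi(x)-1\ge-2$. The gradient of the Lagrangian is then $(\lambda\tau\psi'(x),\,1-\lambda\tau)$. If its norm is at most $\varepsilon\le1/2$, then $\lambda\tau\ge1/2$, and so $\|\psi'(x)\|\le2\varepsilon$. □

An arbitrary starting point is handled by a feasibility phase, as in [2]. While $\|h(x)\|>\tau$, run Algorithm 1 from $x$ with $f$ replaced by zero, $\delta=\|h(x)\|$ and $\mu_0=32\sqrt\varepsilon$. If its last iterate satisfies $\|h(x^k)\|\le\delta/2$, continue with $x=x^k$. Otherwise exit with $\hat x$.

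**Proposition 3** *Under (A), for any fixed starting point and $0<\varepsilon\le\tau\le1$, this phase solves $O(\varepsilon^{-3/2})$ systems. It ends either with $\|h(x)\|\le\tau$, or with an approximate stationary point of the infeasibility: $\|h(\hat x)\|>\tau/4$ and*

$$\|h(\hat x)+h'(\hat x)\xi\|\ge\|h(\hat x)\|-\varepsilon^{3/2}/16-3\varepsilon\|\xi\|\quad\text{for all }\xi.\tag{18}$$

*Proof* In each run, $\Delta=\delta/2$, $M=M_h$ and $\delta>\varepsilon$. By (15), the run solves $O(\delta\varepsilon^{-3/2}+\delta^{2/3}\varepsilon^{-4/3}+1+|\log\varepsilon|)$ systems. Since $\delta$ is at least halved between runs, the total is $O(\varepsilon^{-3/2})$.

Suppose that the phase exits with $\hat x$, so that the dual part of $z^k$ has norm greater than $1/2$. Let $\kappa=\rho_k\sqrt{2/\delta}$. Then $\kappa^2\delta\le\varepsilon^{3/2}/64$, and hence $\kappa\le1/8$. By (13),

$$\|\hat\lambda\|>3/8,\qquad\|h(\hat x)-\delta\hat\lambda\|\le\kappa\delta,\qquad\|h(\hat x)\|>\delta/4.$$

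For $u=\hat\lambda/\|\hat\lambda\|$, it follows that $\langle u,h(\hat x)\rangle>0$ and $\|h(\hat x)\|^2-\langle u,h(\hat x)\rangle^2\le\kappa^2\delta^2$. Thus

$$\|h(\hat x)\|-\langle u,h(\hat x)\rangle\le4\kappa^2\delta\le\varepsilon^{3/2}/16.$$

Also $\|h'(\hat x)^\top u\|\le3\varepsilon$ by (16). Taking the inner product of $h(\hat x)+h'(\hat x)\xi$ with $u$ proves (18). □

If $f$ is bounded above on $\{x\mid\|h(x)\|\le1\}$, Proposition 3 and Corollary 2 combine into an $O(\varepsilon^{-2})$ bound from any starting point, with (18) as the only other possible outcome.

We next show that the unconstrained order returns under uniform regularity.

**(R)** There are $\gamma,\Gamma>0$ such that, whenever $\|h(x)\|\le1$, we have $\|f'(x)\|\le\Gamma$, $\|f''(x)\|\le\Gamma$, and $\|h'(x)^\top q\|\ge\gamma\|q\|$ for all $q$.

We add two standard devices, a least-squares multiplier and a second-order correction. Fix $a>0$, and set $\delta=\sqrt\varepsilon$, $\mu=a\sqrt\varepsilon$ and $\rho=\varepsilon/(2\sqrt\mu)$. Given $x^k$, let $J_k=h'(x^k)$ and

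$$\nu^k=-(J_kJ_k^\top)^{-1}J_kf'(x^k),\qquad f_k=f+\langle\nu^k,h\rangle.$$

Solve (6) at $z^k=(x^k,h(x^k)/\delta)$ with $f_k$ in place of $f$. If $\theta\le\rho$, return $(\hat x,\hat\lambda)=z^k+d+(0,\nu^k)$. Otherwise set

$$y=x^k+(\rho/\theta)v_x,\qquad q=(h'(y)h'(y)^\top)^{-1}h(y),\qquad x^{k+1}=y-h'(y)^\top q.\tag{19}$$

An iteration thus solves at most three positive definite systems.

**Theorem 2** *Under (A) and (R), there is $a_0$, depending only on the constants in these assumptions, with the following property. For each $a\ge a_0$, all sufficiently small $\varepsilon$, and any $x^0$ with $\|h(x^0)\|\le\varepsilon^2$, this method stops within $32a(f(x^0)-\inf f)\varepsilon^{-3/2}+1$ iterations. Its output satisfies $\|\frac{\partial L}{\partial x}(\hat x,\hat\lambda)\|\le\varepsilon$ and $\|h(\hat x)\|\le\varepsilon$.*

*Proof* Suppose inductively that $\|h(x^k)\|\le\varepsilon^2$. Then $\|\nu^k\|\le\Gamma/\gamma$. The vector $f_k'(x^k)$ is the projection of $f'(x^k)$ onto $\ker J_k$. Within unit distance of $x^k$, we have $\|f_k''\|\le C_0:=\Gamma+M_f+B\Gamma/\gamma$.

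Lemma 1 applies to $f_k$ with $M=M_f+M_h(1+\Gamma/\gamma)$. By (17), $\beta=M/(2a^2)+3B/(2a^{3/2})$, which is at most $1/32$ for large $a$. By (11), estimate (13) applies to both kinds of trial point. So, for small $\varepsilon$, the constraint violation at the trial point is at most

$$\varepsilon^2+\varepsilon\sqrt{2/a}\le2\varepsilon/\sqrt a.$$

For $a\ge4$, this and Proposition 1(i) prove the assertion about the output.

Now let $\theta>\rho$, and put $\zeta=x^{k+1}-y$. Then $\|\zeta\|\le\|h(y)\|/\gamma$ and $\|q\|\le\|h(y)\|/\gamma^2$. If $a\ge2B/\gamma^2$, then $\|h(x^{k+1})\|\le B\|\zeta\|^2/2\le\varepsilon^2$, which continues the induction.

Let $C_1=C_0/\gamma+B\Gamma/\gamma^2$. Since $J_kf_k'(x^k)=0$ and $\|y-x^k\|^2\le\rho^2/\mu$,

$$\begin{aligned}\langle f_k'(y),\zeta\rangle&=\langle f_k'(y)-f_k'(x^k),\zeta\rangle-\langle(h'(y)-J_k)f_k'(x^k),q\rangle\\&\le C_1\|y-x^k\|\,\|h(y)\|\le\frac{\|h(y)\|^2}{2\delta}+\frac{C_1^2\rho^2}{2a}.\end{aligned}$$

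Take $a\ge8C_1^2$. Using $\|\zeta\|=O(\varepsilon)$ and then Proposition 1(ii), we obtain

$$f(x^{k+1})\le f_k(y)+\frac{\|h(y)\|^2}{2\delta}+\frac{\rho^2}{16}+O(\varepsilon^2)\le f(x^k)-\frac{3\rho^2}{16}+O(\varepsilon^2).$$

As $\rho^2=\varepsilon^{3/2}/(4a)$, the decrease is at least $\rho^2/8=\varepsilon^{3/2}/(32a)$ for small $\varepsilon$. □

Unlike Algorithm 1, this variant needs a parameter chosen according to the problem.

## 5 Distinguishing minimizers from other stationary points

Algorithm 1 can stop near a saddle point or a maximizer, for instance when it is started there. We now add a test that rejects such points using only matrices of LM type. The test is inverse iteration from a random vector [8], performed at a sequence of scales.

**Algorithm 2** Choose $p\in(0,1)$, and put $p_k=p/(2(k+1)^2)$ and $T_k=\lceil6\ln(\sqrt{n+l}/p_k)\rceil$. Proceed as in Algorithm 1, but replace the stop in step 2 by the following.

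(a) Take any bound $\omega\ge\|W(\hat z)\|$, such as the Frobenius norm. For $j=0,1,\dots$, up to the first $j$ with $2^j\mu_k\ge\omega$, define

$$D'=D_{2^j\mu_k},\qquad\hat S_j=(D')^{-1/2}K(\hat z)(D')^{-1/2},\qquad R_j=\big((\hat S_j+I)^2+I\big)^{-1}.$$

Draw $u^0$ uniformly from the unit sphere in $\mathbb R^{n+l}$. Compute $u=R_j^{T_k}u^0/\|R_j^{T_k}u^0\|$ by solving $T_k$ systems. If $\|(\hat S_j+I)u\|^2\le1/2$, go to (b). If no $j$ passes this test, stop and return $\hat z$.

(b) Set $\rho'=2^{j/2}\rho_k$ and $e=\pm\rho'u$, with the sign chosen so that $\langle(D')^{-1/2}\Phi_\delta(z^k),e\rangle\le0$. Let $y$ be the primal part of $z^k+(D')^{-1/2}e$. If $\varphi(y)\le\varphi(x^k)-(\rho')^2/32$, accept $y$ as in step 3. Otherwise go to step 4.

**Lemma 2** *Suppose that $\langle W(\hat z)\xi,\xi\rangle<-\mu_k\|\xi\|^2$ for some $\xi\in\ker h'(\hat x)$. Then step (a) stops the algorithm with probability at most $p_k$.*

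*Proof* Let $s_j$ be the $(l+1)$-st smallest eigenvalue of $\hat S_j$. The dual block of $\hat S_j$ is $-2I$, and $h'(\hat x)\xi=0$. So the Rayleigh quotient of $\hat S_0$ is at most $-1$ on $\operatorname{span}\{\xi\}\times\mathbb R^l$, and therefore $s_0\le-1$. On $\mathbb R^n\times\{0\}$, the Rayleigh quotient of $\hat S_j$ is at least $-\omega/(2^j\mu_k)$. Hence $s_j\ge-1$ for the last $j$.

Furthermore, $\hat S_{j+1}=E\hat S_jE$ with $E=\operatorname{diag}(2^{-1/2}I_n,I_l)$. By Ostrowski's theorem [15, Theorem 4.5.9], $s_{j+1}$ is $s_j$ multiplied by a number in $[1/2,1]$. Thus the first $j$ with $s_j\ge-1$ has $s_j\in[-1,-1/2]$.

For this $j$, the positive definite matrix $R_j$ has an eigenvalue at least $4/5$. Let $t$ be the component of $u^0$ along a corresponding unit eigenvector. The standard estimate for a coordinate on the sphere gives $|t|\ge p_k/\sqrt{n+l}$ with probability at least $1-p_k$. In that event, writing $T=T_k$, we have $|t|^{1/T}\ge\exp(-1/6)>5/6$.

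Put $a_i=\langle R_j^iu^0,u^0\rangle$, so that $a_0=1$. By the Cauchy–Schwarz inequality, the ratios $a_{i+1}/a_i$ are nondecreasing. Therefore

$$1+\|(\hat S_j+I)u\|^2=\frac{a_{2T-1}}{a_{2T}}\le a_{2T}^{-1/(2T)}\le\frac54\,|t|^{-1/T}\le\frac32.$$

So this $j$ passes the test, unless an earlier one already has. □

**Theorem 3** *Let (A) hold, and let $\Omega\ge\mu_0$ bound the numbers $\omega$ used in step (a). Algorithm 2 stops after using at most*

$$N=\frac{256\Delta\hat\mu}{\varepsilon^2}+\Big(1+\log_2\frac{\hat\mu}{\mu_0}\Big)\Big(3+\log_2\frac{\Omega}{\mu_0}\Big)$$

*positive definite matrices, each in $O(\log((n+l)N/p))$ linear systems. Its output satisfies (16) and, with probability at least $1-p$,*

$$\langle W(\hat z)\xi,\xi\rangle\ge-\hat\mu\|\xi\|^2\quad\text{for all }\xi\in\ker h'(\hat x).\tag{20}$$

*Proof* We first show that step (b) accepts $y$ when $\mu_k\ge\bar\mu$. Apply Lemma 1 at $z^k$ with $2^j\mu_k$ and $\rho'$ in place of $\mu$ and $\rho$, and let $S$ be the corresponding matrix in (5). Compared with (17), the two terms of $\beta$ are multiplied by $2^{-j}$ and $2^{-j/2}$. Hence $\beta\le1/32$.

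Since $\|(D')^{1/2}d^k\|\le\rho'$, estimate (10) gives $\|\hat S_j-S\|\le1/32$. Thus $\|(S+I)u\|\le3/4$. It follows that $\|Se\|\le2\rho'$ and

$$\tfrac12\langle Se,e\rangle+\tfrac14\|Se\|^2=\tfrac14\big(\|(S+I)e\|^2-\|e\|^2\big)\le-\tfrac7{64}(\rho')^2.$$

By (12), $\varphi(y)\le\varphi(x^k)-3(\rho')^2/64$, so $y$ is accepted. As in Theorem 1, we conclude that $\mu_k\le\hat\mu$ for all $k$.

An iteration accepted in (b) uses $j+2\le2^{j+1}$ matrices and decreases $\varphi$ by at least $2^j\varepsilon^2/(128\hat\mu)$. An iteration accepted in step 3 uses one matrix and decreases $\varphi$ by at least $\varepsilon^2/(16\hat\mu)$. Together, these iterations use at most $256\Delta\hat\mu/\varepsilon^2$ matrices. There are at most $1+\log_2(\hat\mu/\mu_0)$ other iterations, each using at most $3+\log_2(\Omega/\mu_0)$ matrices. This proves the bound $N$, and $k<N$ gives the bound on $T_k$.

Estimate (16) follows as before. By Lemma 2, applied conditionally at each iteration, the probability of returning a point that violates (20) is at most $\sum_kp_k<p$. □

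For $l=0$ and $\mu_0=\sqrt\varepsilon$, condition (20) says that the smallest eigenvalue of $f''(\hat x)$ is at least $-m\sqrt\varepsilon$, with $m$ from Corollary 1. This is the order guaranteed by cubic regularization.

With the parameters of Corollary 2, $\hat\mu=O(\sqrt{\varepsilon/\tau})$, and (20) is an approximate second-order condition of the type studied in [1]. Consider outputs satisfying (20) as $\tau\to0$ and $\varepsilon/\tau\to0$, with $f(x^0)$ bounded. Any primal limit point at which $h'$ has rank $l$ then satisfies the usual second-order necessary condition.

## 6 Superlinear convergence

A multiplier $\bar\lambda$ associated with a stationary point $\bar x$ is *noncritical* if no nonzero $\xi\in\ker h'(\bar x)$ satisfies $W(\bar x,\bar\lambda)\xi\in\operatorname{im}h'(\bar x)^\top$. This is weaker than second-order sufficiency. It is equivalent to the local error bound

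$$\|x-\bar x\|+\operatorname{dist}(\lambda,\Lambda(\bar x))=O(\|\Phi(x,\lambda)\|)\tag{21}$$

near $(\bar x,\bar\lambda)$, where $\Lambda(\bar x)$ is the multiplier set [17, Section 1.3]. The fast local rate of (3) can be retained by a standard hybrid construction, similar to that in [18].

**Algorithm 3** Choose a feasible $x^0$ and set $j=0$.

1. Run Algorithm 1 from $x^0$ with the parameters of Corollary 2 for $\varepsilon=\tau=2^{-j}$. Call its output $\hat z^j$.
2. Starting from $\hat z^j$, take full steps (3) with $\sigma=\|\Phi(z)\|^2$ for as long as each step at least halves $\|\Phi\|$. Stop if $\Phi(z)=0$. If a step fails this test, increase $j$ by 1 and go to step 1.

**Theorem 4** *Under (A), the following assertions hold.*

*(i) As $\varepsilon\to0$, Algorithm 3 produces a point with $\|\Phi\|\le\varepsilon$ after solving $O(\varepsilon^{-2})$ linear systems. If $h$ is affine or absent, the bound is $O(\varepsilon^{-3/2})$.*

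*(ii) Every solution $(\bar x,\bar\lambda)$ of (2) with noncritical $\bar\lambda$ has a neighborhood with the following property. Once some $\hat z^j$ lies in it, the algorithm remains in step 2, and its iterates converge finitely or quadratically to a point of $\{\bar x\}\times\Lambda(\bar x)$.*

*Proof* By Corollary 2, $\|\Phi(\hat z^j)\|\le C2^{-j}$ for some constant $C$. So the tolerance is met no later than stage $\lceil\log_2(C/\varepsilon)\rceil$. The costs of step 1 are bounded by a geometric sum of the stated order. Each visit to step 2 either ends or meets the tolerance within $O(|\log\varepsilon|)$ steps. This proves (i).

For (ii), we use the local theory of the LM method [10, 25]. Suppose that $\Phi'$ is locally Lipschitz, that (21) holds, and that $\sigma=\|\Phi\|^2$. Then iterates started close enough to $(\bar x,\bar\lambda)$ stay in any prescribed neighborhood and converge quadratically to a solution. Moreover, the distance to the solution set after each step is bounded by a constant times its square before the step.

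By (21) and the local Lipschitz continuity of $\Phi$, this distance and $\|\Phi\|$ are comparable. Hence each step halves $\|\Phi\|$ if the neighborhood is small enough. Finally, (21) shows that all nearby solutions lie in $\{\bar x\}\times\Lambda(\bar x)$. □

Theorem 4 concerns first-order conditions only. We do not claim that the local steps of Algorithm 3 preserve the guarantee (20).

## References

1. R. Andreani, G. Haeser, A. Ramos, and P.J.S. Silva. A second-order sequential optimality condition associated to the convergence of optimization algorithms. IMA J. Numer. Anal. 37 (2017), 1902–1929.
2. E.G. Birgin, J.L. Gardenghi, J.M. Martínez, S.A. Santos, and Ph.L. Toint. Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models. SIAM J. Optim. 26 (2016), 951–967.
3. E.G. Birgin and J.M. Martínez. A Newton-like method with mixed factorizations and cubic regularization for unconstrained minimization. Comput. Optim. Appl. 73 (2019), 707–753.
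4. Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184 (2020), 71–120.
5. C. Cartis, N.I.M. Gould, and Ph.L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part II. Math. Program. 130 (2011), 295–319.
6. N.-Y. Chiang and V.M. Zavala. An inertia-free filter line-search algorithm for large-scale nonlinear programming. Comput. Optim. Appl. 64 (2016), 327–354.
7. N. Dimou and M.J. O'Neill. A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747, 2026.
8. J.D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. SIAM J. Numer. Anal. 20 (1983), 812–814.
9. N. Doikov and Yu. Nesterov. Gradient regularization of Newton method with Bregman distances. Math. Program. 204 (2024), 1–25.
10. J.-Y. Fan and Y.-X. Yuan. On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption. Computing 74 (2005), 23–39.
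11. F. Goyens, A. Eftekhari, and N. Boumal. Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. arXiv:2204.01448, 2022.
12. G.N. Grapiglia and Yu. Nesterov. Regularized Newton methods for minimizing functions with Hölder continuous Hessians. SIAM J. Optim. 27 (2017), 478–506.
13. S. Gratton, S. Jerad, and Ph.L. Toint. Yet another fast variant of Newton's method for nonconvex optimization. arXiv:2302.10065, 2023.
14. C. He and S. Zhang. Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256, 2026.
15. R.A. Horn and C.R. Johnson. Matrix Analysis. Second edition. Cambridge University Press, 2013.
16. A.F. Izmailov, A.S. Kurennoy, and P.I. Stetsyuk. Levenberg–Marquardt method for unconstrained optimization. Russian Universities Reports. Mathematics 24 (2019), 60–74.
17. A.F. Izmailov and M.V. Solodov. Newton-Type Methods for Optimization and Variational Problems. Springer, 2014.
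18. A.F. Izmailov, M.V. Solodov, and E.I. Uskov. Combining stabilized SQP with the augmented Lagrangian algorithm. Comput. Optim. Appl. 62 (2015), 405–429.
19. A.F. Izmailov, M.V. Solodov, and E.I. Uskov. A globally convergent Levenberg–Marquardt method for equality-constrained optimization. Comput. Optim. Appl. 72 (2019), 215–239.
20. Y. Liu and F. Roosta. A Newton-MR algorithm with complexity guarantees for nonconvex smooth unconstrained optimization. arXiv:2208.07095, 2022.
21. K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. SIAM J. Optim. 33 (2023), 1440–1462.
22. Yu. Nesterov and B.T. Polyak. Cubic regularization of Newton method and its global performance. Math. Program. 108 (2006), 177–205.
23. Regularized saddle-free Newton: a globally convergent and efficient non-convex Newton method. arXiv:2612.15946, 2026.
24. C.W. Royer, M. O'Neill, and S.J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. Math. Program. 180 (2020), 451–488.
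25. N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. Computing Suppl. 15 (2001), 237–249.
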